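# Minimax Rates in Constrained Contextual Partial Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify contextual partial monitoring problems in which the deployed policy must obey constraints, such as monotonicity or membership in a given class, and the loss may couple several of its decisions. Fix any finite set of games and any set of constraint types, and consider all problems that can be assembled from them. We show that the worst-case minimax regret against $K$ policies is $0$, $\Theta(\sqrt{T\log K})$, $\Theta(T^{2/3}(\log K)^{1/3})$ or $\Theta(T)$. The constants do not depend on the size of the problem, and one problem of constant size decides the case.

The fast rate holds exactly when two undominated policies can always be compared by deploying a random pointwise combination of them that respects the constraints and costs no more than their average. Such combinations are the fractional polymorphisms of valued constraint satisfaction. Local and pairwise observability are the two extreme cases of this condition, which corrects and explains an earlier claim that context alone makes pairwise observability necessary.

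We also give the computational classification for finitely many constraint types. If the offline problem is tractable, the optimal exponent of $T$ is attained in polynomial time. Otherwise no efficient learner attains an exponent below one, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 1 Introduction

A finite partial monitoring game [24] is given by a known loss matrix $L$ and a known feedback matrix $H$. In each of $T$ rounds the learner picks an action $a_t$ and an adversary picks an outcome $j_t$. The learner pays $L(a_t,j_t)$ and sees only $H(a_t,j_t)$. The minimax regret is of order $0$, $\sqrt T$, $T^{2/3}$ or $T$, and *local observability* separates the second rate from the third [6, 18]. The manuscript [1] adds contexts and a class of policies. It argues that a stronger condition, *pairwise observability*, is then required for the fast rate, and it asks what lies between the two regimes.

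We show that the answer depends on which policies the learner may deploy. For example, take the revealing action game with actions $\{-,0,+\}$. The learner either guesses a sign, paying $1$ for a mistake and seeing nothing, or plays $0$, paying $1/3$ and seeing the outcome. Suppose that the contexts are partially ordered and that the learner must publish a monotone policy before each context arrives.

- If the actions are ordered $-<0<+$, the regret against $K$ policies is $O(\sqrt{T\log K})$ on every partial order.
- If they are ordered $0<-<+$, the regret is $\Omega(T^{2/3})$ on a partial order with nine elements.

The game is the same in both cases, so no condition on $L$ and $H$ alone can explain the difference.

Such restrictions are common. A price schedule may have to be monotone, similar users may have to be treated similarly, or the policy may have to come from an approved list. In networks, the loss itself couples the decisions at adjacent nodes.

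Each of these problems is a finite game, but with exponentially many actions, and the classical theorem does not control its constants. For instance, let the learner guess one common sign on $n$ contexts and name in advance one context where the outcome is shown for free. This game is locally observable and has $K=2n$ policies. Under uniform contexts only a $1/n$ fraction of the outcomes is seen, so the usual two-point argument gives regret $\Omega(\sqrt{KT})$ for $T\ge K$. We therefore ask which building blocks give fast rates in every problem assembled from them.

Fix a set $D$ of $N\ge2$ decisions. A *template* $(\mathcal G,\Gamma)$ consists of:

- a finite nonempty set $\mathcal G$ of finite games with losses in $[0,1]$, each having action set $D^r$ for some arity $r$;
- a possibly infinite set $\Gamma$ of relations $Q\subseteq D^k$, of any arities.

An *instance* of the template has a finite set $\mathcal X$ of sites, finitely many constraints, and a nonempty set $\mathcal S$ of contexts. A constraint on a map $\pi:\mathcal X\to D$ has the form $(\pi(x_1),\dots,\pi(x_k))\in Q$ with $Q\in\Gamma$. The maps satisfying all constraints form the policy class $\Pi$, assumed nonempty. A context $s=(G,x_1,\dots,x_r)$ names a game $G\in\mathcal G$ and the sites that play it, and we write $\pi(s)=(\pi(x_1),\dots,\pi(x_r))$. Sites may repeat within a constraint or a context.

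The adversary fixes a sequence of pairs $(s_t,j_t)$. In round $t$ the learner deploys a random $\sigma_t\in\Pi$, and then sees $s_t$ and $H_{s_t}(\sigma_t(s_t),j_t)$, where $L_s,H_s$ denote the matrices of the game named by $s$. The regret against $\Pi_0\subseteq\Pi$ is

$$\mathcal R_T:=\sum_{t=1}^T L_{s_t}(\sigma_t(s_t),j_t)-\min_{\pi\in\Pi_0}\sum_{t=1}^T L_{s_t}(\pi(s_t),j_t).\tag{1}$$

The protocol of [1] is the case of one game of arity one with $\Gamma=\emptyset$, since deploying an arbitrary random map is the same as acting after seeing the context. An infinite context space can be made finite by merging the contexts that receive the same recommendations from all $K$ comparators.

### 1.1 Related Work

The classification of single games is due to Bartók et al. [6] and Lattimore and Szepesvári [18]. Known upper bounds for locally observable games are polynomial in the number of actions [20], or involve alignment constants of the particular game [10, 15]. Neither kind is uniform over the instances of a template. Lin et al. [21] obtain $T^{2/3}$ rates for stochastic combinatorial games. Contextual games with a realizable outcome model are studied in [4, 7]; there the learner is unconstrained and the classical rates persist.

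Polymorphisms and their fractional version come from the complexity theory of constraint satisfaction [9, 14], where they led to the dichotomy between tractable and NP-hard problems [8, 16, 17, 26]. We borrow the indicator instance and the passage to a core from that theory. We are not aware of earlier work in which polymorphisms determine a statistical rate.

Oracle-based algorithms [1, 5, 23] give their oracle perturbed or importance-weighted losses. This asks much more than the ability to minimize real losses: when the offline problem is minimum cut, an oracle for arbitrary losses solves maximum cut. Our efficient algorithm minimizes only nonnegative combinations of real losses. It combines the infeasible projections of [12, 13] with a conditioning step in the style of lift-and-project [22].

### 1.2 Our Contributions

Section 2 defines *free observability* and classifies all templates (Theorem 1). The condition reduces to local observability when there are no constraints, and to pairwise observability when the learner is confined to an arbitrary class. This answers the first open question of [1] for every family defined by constraints. Intermediate conditions exist, intermediate worst-case exponents do not, and the worst exponent already occurs with $N^2$ sites.

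Section 3 proves the upper bounds. Section 4 attains the same exponents of $T$ in polynomial time for every tractable template, with a polynomially larger dependence on the instance. Section 5 proves the lower bounds. Its main step shows that local observability of one small instance supplies an exploration rule for all instances.

**Notation** Inequalities between vectors are coordinatewise, and $\triangle_M$ is the probability simplex. The loss vector of an action $a$ is $\ell_a$, and that of a policy is $\ell_\pi(s,j)=L_s(\pi(s),j)$. A distribution in the subscript denotes the average loss vector. Operations on $D$ act coordinatewise on tuples and pointwise on policies. We write $A$ for the largest number of actions of a game in $\mathcal G$. Implicit constants depend only on the template.

## 2 Partial Monitoring with Constraints

**The Loss and Feedback Structure** Consider a finite game with $M$ outcomes. Let $W_a\subseteq\mathbb R^M$ be the space of vectors of the form $j\mapsto v(H(a,j))$, and put $W_E=\sum_{a\in E}W_a$ for a set $E$ of actions.

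The cell $C_a$ is the set of $p\in\triangle_M$ at which $a$ minimizes the expected loss. An action is *Pareto optimal* if its cell has dimension $M-1$, and *dominant* if its cell is $\triangle_M$. Two Pareto optimal actions are *neighbors* if their cells meet in dimension $M-2$.

The game is *globally observable* if $\ell_a-\ell_b\in\sum_cW_c$ for all neighbors $a,b$. It is *locally observable* if the sum can be restricted to those $c$ with $C_a\cap C_b\subseteq C_c$. We use the following result [6, 18], in the form of [19, Theorem 37.11].

> **Classical theorem.** The minimax regret of a finite game is $0$ if there is a dominant action. Otherwise it is $\Theta(\sqrt T)$ if the game is locally observable, $\Theta(T^{2/3})$ if it is globally but not locally observable, and $\Theta(T)$ if it is not globally observable.

**The Constraint Structure** An operation $f:D^2\to D$ is a *polymorphism* if $f(a,b)\in Q$ whenever $Q\in\Gamma$ and $a,b\in Q$. In every instance, $\pi,\pi'\in\Pi$ then implies $f(\pi,\pi')\in\Pi$. The set $\mathrm{Pol}$ of polymorphisms contains the two projections $\mathrm{pr}_1,\mathrm{pr}_2$.

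A distribution $\omega$ on $\mathrm{Pol}$ is a *fractional polymorphism* if

$$\mathbb E_{f\sim\omega}\,\ell_{f(a,b)}\le\tfrac12(\ell_a+\ell_b)\quad\text{for all actions }a,b\text{ of every game in }\mathcal G.\tag{2}$$

Let $\mathrm{Pol}^+$ be the union of the supports of these distributions. By averaging, some fractional polymorphism has support exactly $\mathrm{Pol}^+$.

**Their Interaction** Some pairs of actions never need to be compared. For actions $a,b$ of a game $G$, say that $b$ *improves* $a$ if there is a distribution $\mu$ on $\mathrm{Pol}$ such that

$$\mathbb E_{f\sim\mu}\,\ell_{f(a',b')}\le\ell_{a'}\quad\text{for all actions }a',b'\text{ of every game in }\mathcal G,\tag{3}$$

and the two sides differ at $(G,a,b)$. The pair $(a,b)$ is *competitive* if neither action improves the other. A policy $\pi$ is *admissible* if no distribution $\nu$ on $\Pi$ has $\ell_\nu\le\ell_\pi$ and $\ell_\nu\ne\ell_\pi$.

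**Lemma 1.** *If $\pi$ is admissible and $\pi'\in\Pi$, then $\pi'(s)$ does not improve $\pi(s)$ for any $s\in\mathcal S$.*

*Proof.* Otherwise the law of $f(\pi,\pi')$ with $f\sim\mu$ would contradict admissibility. ∎

**Definition 1.** A template is *freely observable* if every competitive pair satisfies

$$\ell_a-\ell_b\in\sum_{f\in\mathrm{Pol}^+}W_{f(a,b)}.\tag{4}$$

It is *feasibly observable* if this holds with $\mathrm{Pol}$ in place of $\mathrm{Pol}^+$. It is *trivial* if some $f\in\mathrm{Pol}$ satisfies $\ell_{f(a,b)}\le\min\{\ell_a,\ell_b\}$ for all actions $a,b$ of every game.

For a finite template with rational losses, these conditions can be decided by linear programming.

Let $\mathcal R^*(T,K)$ be the supremum of the minimax expected regret over all instances and all $\Pi_0\subseteq\Pi$ with $|\Pi_0|\le K$.

**Theorem 1.** *For every template, all $K\ge N^{N^2}$ and all $T\ge\log K$,*

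$$\mathcal R^*(T,K)=\begin{cases}0&\text{if it is trivial},\\ \Theta\big(\sqrt{T\log K}\big)&\text{if it is freely observable and not trivial},\\ \Theta\big(T^{2/3}(\log K)^{1/3}\big)&\text{if it is feasibly but not freely observable},\\ \Theta(T)&\text{if it is not feasibly observable.}\end{cases}$$

*The lower bounds hold with $\Pi_0=\Pi$. Moreover, the case is the classical type of one explicit instance with $N^2$ sites.*

The corollaries below are proved in Appendix D. The first two concern a single game $G$ of arity one.

**Corollary 1 (no constraints).** *If $\Gamma=\emptyset$, the template has the same type as $G$. In particular, in the protocol of [1], every locally observable game has regret $O(\sqrt{T\log K})$ against any $K$ policies.*

Hence the lower bound of [1, Theorem 3] fails for finite classes. The method of [20] offers another route to this conclusion. The proof in [1] averages the cost of following a policy over the context, which is valid only if the policy is chosen first. In its construction, a learner who sees $x_t$ can threshold at $1/2$ and be optimal under both alternatives. The claimed characterization does hold for a learner confined to the class, provided it is imposed on all pairs of actions.

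**Corollary 2 (arbitrary classes).** *Let $\Gamma$ consist of all relations containing the constant tuples, so that $\Pi$ can be any class containing the constant policies. Suppose $G$ has no dominant action. The template is freely observable if and only if $\ell_a-\ell_b\in W_a+W_b$ for all $a,b$. It is feasibly observable if and only if $\ell_a-\ell_b\in W_D$ for all $a,b$.*

The monotone example of Section 1 lies strictly between these two conditions. For binary decisions the classification is explicit in every arity.

**Corollary 3 (binary decisions).** *Let $D=\{0,1\}$, let $\Gamma$ contain $\{0\}$ and $\{1\}$, and suppose the template is not trivial. It is freely observable if and only if one of the following holds.*

1. *In every game, $\ell_a-\ell_b\in W_a+W_b$ for all $a,b$.*
2. *Every relation is closed under $\wedge$ and $\vee$, every loss $L(\cdot,j)$ is submodular, and $\ell_a-\ell_b\in W_a+W_b+W_{a\wedge b}+W_{a\vee b}$ for all $a,b$.*

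For example, let the learner label the vertices of a graph while the adversary picks an edge and its true labels $j\in\{0,1\}^2$. For a parameter $|\theta|\le1$, the loss is

$$\tfrac14\big(1+\mathbb 1\{a_1\ne j_1\}+\mathbb 1\{a_2\ne j_2\}+\theta\,\mathbb 1\{a_1\ne a_2\}\big),$$

and $j$ is revealed only when $a_1=a_2$. Pairwise observability fails at $(01,10)$. Even so, for $\theta\ge0$ the regret is $O(\sqrt{nT})$ on every graph with $n$ vertices. For $\theta<0$ the worst-case exponent is $2/3$.

## 3 An Exponential Weights Algorithm

Suppose the template is feasibly observable. If it is freely observable, let $\omega$ be a fractional polymorphism with support $\mathrm{Pol}^+$. Otherwise let $\omega$ be uniform on $\mathrm{Pol}$. By Definition 1, each competitive pair of each game has an observer $v_{a,b}$ with

$$\mathbb E_{f\sim\omega}\,v_{a,b}\big(f,H(f(a,b),j)\big)=L(a,j)-L(b,j)\quad\text{for all }j.\tag{5}$$

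Let $V\ge1$ bound all these observers in absolute value. This number depends only on the template.

Both of our algorithms act through one procedure, which takes a distribution $P$ on $\Pi$.

> **Compare**$(P,\gamma)$. Draw $\pi,\pi'\sim P$, $f\sim\omega$ and $\xi\sim\mathrm{Bernoulli}(\gamma)$ independently. Deploy $f(\pi,\pi')$ if $\xi=1$, and $\pi$ otherwise.

The deployed policy lies in $\Pi$. Its expected loss is at most $\ell_P(s,j)+\gamma'$, where $\gamma'=0$ under free observability, by (2), and $\gamma'=\gamma$ otherwise.

**Lemma 2.** *Fix a game, an outcome $j$, and a distribution $q$ such that any two actions in its support form a competitive pair. Let $E$ be an event of probability $\rho$. Suppose that, given $E$, the variables $a,b\sim q$ and $f\sim\omega$ are independent and $Y=H(f(a,b),j)$. For $c$ in the support of $q$, define*

$$\hat\Delta(c)=\frac{\mathbb 1\{E\}\,\mathbb 1\{a=c\}}{\rho\,q(c)}\big(V+v_{a,b}(f,Y)\big).\tag{6}$$

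*Then $\hat\Delta\ge0$, $\ \mathbb E\hat\Delta(c)=V+L(c,j)-\ell_q(j)$, and $\mathbb E\langle q,\hat\Delta^2\rangle\le4V^2A/\rho$.*

*Proof.* The event $E\cap\{a=c\}$ has probability $\rho q(c)$. Conditionally on it, the last factor in (6) lies in $[0,2V]$ and, by (5), has mean $V+L(c,j)-\ell_q(j)$. Each $c$ therefore contributes at most $4V^2/\rho$ to the second moment. ∎

Algorithm 1 is EXP4 [3] run on these comparisons. Drawing twice from the same weights is a device from dueling bandits [11].

> **Algorithm 1**
>
> **Input:** $\Pi_0=\{\pi_1,\dots,\pi_K\}$, $\eta$, $\gamma$.
>
> For each $k$, choose a distribution $\nu_k$ on admissible policies with $\ell_{\nu_k}\le\ell_{\pi_k}$. Set $w_1(k)=1/K$.
>
> **For** $t=1,\dots,T$:
> 1. Run Compare$(P_t,\gamma)$ with $P_t=\sum_kw_t(k)\nu_k$.
> 2. Compute $\hat\Delta_t$ from (6), with $q$ the law of $\pi(s_t)$ under $P_t$, $(a,b)=(\pi(s_t),\pi'(s_t))$, and $E=\{\xi=1\}$.
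> 3. Set $x_t(k)=\mathbb E_{\tau\sim\nu_k}\hat\Delta_t(\tau(s_t))$ and $w_{t+1}(k)\propto w_t(k)/(1+\eta x_t(k))$.

**Theorem 2.** *On every instance, a tuning of Algorithm 1 satisfies*

$$\mathbb E[\mathcal R_T]\le4V\sqrt{AT\log K}$$

*under free observability, and $\mathbb E[\mathcal R_T]\le5(V^2A\log K)^{1/3}T^{2/3}$ under feasible observability. If the template is trivial, every instance has a dominant policy.*

The proof is in Appendix A.

## 4 An Efficient Algorithm

In this section $\Gamma$ is finite, the losses are rational, $\Pi_0=\Pi$, and $m=|\mathcal S|$. The *offline problem* takes an instance and nonnegative integer weights $z(s,j)$, written in unary. It asks for a policy minimizing $\langle z,\ell_\pi\rangle$, or a report that the constraints are unsatisfiable. This is a valued constraint satisfaction problem over a finite language, so it is either solvable in polynomial time or NP-hard [8, 16, 17, 26].

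Call a learner *efficient* if it runs in time polynomial in $T$ and the size of the instance.

**Theorem 3.**

*(a) Suppose the offline problem is solvable in polynomial time. Then an efficient learner has expected regret $0$ if the template is trivial, $O(m\sqrt T)$ if it is freely observable, and $O((mT)^{2/3})$ if it is feasibly observable.*

*(b) Suppose the offline problem is NP-hard and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then no efficient learner has expected regret $\mathrm{poly}(\mathrm{size})\,T^{1-\kappa}$ for any $\kappa>0$.*

We describe the algorithm here and give the proofs in Appendix B.

### 4.1 Fixing One Context

The first step strengthens the offline solver, using the standard core argument (see [17]).

**Lemma 3.** *There is a set $D_0\subseteq D$, depending only on the template, with two properties.*

1. *For all nonnegative real weights, every instance has an optimal policy with values in $D_0$.*
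2. *Suppose the offline problem is solvable in polynomial time. Given $z$, a context $s$ and a tuple $a$ over $D_0$, we can in polynomial time minimize $\langle z,\ell_\pi\rangle$ subject to $\pi\in\Pi$ and $\pi(s)=a$, or report that no such policy exists.*

Let $F_s$ be the set of tuples over $D_0$ of the form $\pi(s)$ with $\pi\in\Pi$. Let $B_s$ consist of the members of $F_s$ that no member of $F_s$ improves. These sets can be computed by Lemma 3, and any two members of $B_s$ are competitive. Put $\Pi_B=\{\pi\in\Pi:\pi(s)\in B_s\text{ for all }s\}$.

### 4.2 Realizing Marginals

The state of the algorithm is a family $q=(q_s)$, where $q_s$ is a distribution on $B_s$. Write $\ell_q(s,j)=\sum_aq_s(a)L_s(a,j)$.

Deciding whether $q$ consists of the marginals of a distribution on $\Pi$ can be NP-hard, even for minimum cut. A distribution that merely has smaller loss is not enough either, because it may omit the actions that need to be observed. We therefore ask for an exact marginal at one context and nearly smaller loss everywhere.

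**Lemma 4.** *Suppose the offline problem is solvable in polynomial time. Given $q$, $u\in\mathcal S$ and $\epsilon\in(0,1]$, we can find one of the following in time polynomial in the input length and $1/\epsilon$.*

1. *A distribution $P^u$ on $\Pi$ under which $\pi(u)\sim q_u$, with $\ell_{P^u}\le\ell_q+3\epsilon$.*
2. *Functions $c_s:B_s\to[-1,1]$ such that*

$$\sum_s\|c_s\|_\infty^2\le2,\qquad\sum_s\langle q_s,c_s\rangle\le-\epsilon,\qquad\sum_sc_s(\pi(s))\ge0\ \text{ for all }\pi\in\Pi_B.\tag{7}$$

### 4.3 Computation

Set $\epsilon=1/T$, $\delta=\epsilon^2/(32m)$ and $\Lambda=\lceil A/\delta\rceil$. To *round* $q$, replace each entry by $\lceil(1-\delta)q_s(a)\Lambda\rceil/\Lambda$. The new entries of $q_s$ sum to at most one, and we assign the missing mass arbitrarily. Rounding keeps all numbers of polynomial length.

> **Algorithm 2**
>
> Initialize each $q_s$ to be uniform on $B_s$.
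>
> **For** $t=1,\dots,T$:
> 1. Apply Lemma 4 to every $u\in\mathcal S$. If some call returns functions $c$, set $q_s(a)\propto q_s(a)(1+\epsilon c_s(a)/4)$ for all $s$, round, and repeat this step.
> 2. Draw $u$ uniformly from $\mathcal S$ and run Compare$(P^u,\gamma)$.
> 3. Compute $\hat\Delta_t$ from (6), using $q_{s_t}$, $E=\{\xi=1,\ u=s_t\}$ and $\rho=\gamma/m$.
> 4. Set $q_{s_t}(a)\propto q_{s_t}(a)/(1+\eta\hat\Delta_t(a))$ and round.

Each repetition of step 1 moves $q$ closer to every policy in $\Pi_B$ in relative entropy. This bounds the number of repetitions, and it also shows that they add nothing to the regret bound.

## 5 Lower Bound

The *test instance* has sites $\mathcal X=D^2$, so that a map on the sites is a binary operation. For tuples $a,b$ of equal length, let $[a,b]$ be the tuple of sites $((a_1,b_1),(a_2,b_2),\dots)$.

- For each $Q\in\Gamma$ and $a,b\in Q$, the values on $[a,b]$ are constrained to lie in $Q$. Finitely many of these constraints suffice, since there are finitely many operations.
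- The contexts are $(G,[a,b])$ for all games $G$ and all actions $a,b$ of $G$.

The policies of this instance are exactly the polymorphisms, and $f$ plays $f(a,b)$ at the context $(G,[a,b])$. We regard the instance as a finite game with outcomes $(s,j)$, whose feedback includes $s$.

**Theorem 4.** *If the test instance has a dominant policy, is locally observable, or is globally observable, then the template is trivial, freely observable, or feasibly observable, respectively. Furthermore, suppose the test instance has minimax regret $\Omega(T^\alpha)$ with $\alpha\in(0,1]$. Then, for $K\ge N^{N^2}$ and $T\ge\log K$, some instance with $|\Pi|\le K$ has minimax regret $\Omega(T^\alpha(\log K)^{1-\alpha})$.*

The difficulty is that local observability concerns only neighbors, while we need to compare the two projections, whose cells may be far apart or empty. The following statement about ordinary games overcomes this. Its exploration distribution $\lambda$ does not depend on the outcome distribution.

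**Lemma 5.** *Let $a_1,a_2$ be any two actions of a globally observable finite game. There are mixed actions $\mu_1,\mu_2$ with $\ell_{\mu_i}\le\ell_{a_i}$ and $\ell_{\mu_1}-\ell_{\mu_2}\in\sum_cW_c$. If the game is locally observable, there is also a mixed action $\lambda$ with*

$$\ell_\lambda\le\tfrac12(\ell_{a_1}+\ell_{a_2})\qquad\text{and}\qquad\ell_{\mu_1}-\ell_{\mu_2}\in W_{\operatorname{supp}\lambda}.\tag{8}$$

For the two projections in the test instance, the first half of (8) says that $\lambda$ is a fractional polymorphism, and the second half yields (4). Appendix C gives the details and deduces Theorem 1.

## 6 Conclusion

The worst-case rate in contextual partial monitoring is determined by the operations that preserve the constraints, and by those among them that cost nothing. With every operation available, the condition for the fast rate is local observability. With only the projections free, it is pairwise observability. In every case one instance with $N^2$ sites decides the rate, and a polynomial-time offline solver suffices to attain its exponent efficiently.

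Two questions remain. Algorithm 2 has regret $O(m\sqrt T)$, and we do not know when $O(\sqrt{T\log|\Pi|})$ is attainable in polynomial time. Also, Theorem 1 concerns the worst instance of a template. For families of classes that are not closed under imposing several constraints at once, such as linear policies, our upper bounds apply but the matching lower bounds need not.

## References

[1] Anonymous. Minimax rates in contextual partial monitoring. Manuscript.

[2] S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8, 2012.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

[4] K. Balagopalan, H. Qin, K.-S. Jun, and C. Zhang. Efficient contextual partial monitoring with general function approximation. arXiv:2610.19804, 2026.

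[5] K. Banihashem and M. Hajiaghayi. Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109, 2026.

[6] G. Bartók, D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring—classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39(4), 2014.

[7] G. Bartók and C. Szepesvári. Partial monitoring with side information. In *ALT*, 2012.

[8] A. Bulatov. A dichotomy theorem for nonuniform CSPs. In *FOCS*, 2017.

[9] D. Cohen, M. Cooper, P. Creed, P. Jeavons, and S. Živný. An algebraic theory of complexity for discrete optimization. *SIAM Journal on Computing*, 42(5), 2013.

[10] F. Di Gennaro, K. Eldowa, and N. Cesa-Bianchi. Instance-dependent regret bounds for nonstochastic linear partial monitoring. arXiv:2510.19158, 2025.

[11] P. Gajane, T. Urvoy, and F. Clérot. A relative exponential weighing algorithm for adversarial utility-based dueling bandits. In *ICML*, 2015.

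[12] D. Garber. Efficient online linear optimization with approximation algorithms. In *NeurIPS*, 2017.

[13] E. Hazan, W. Hu, Y. Li, and Z. Li. Online improper learning with an approximation oracle. In *NeurIPS*, 2018.

[14] P. Jeavons, D. Cohen, and M. Gyssens. Closure properties of constraints. *Journal of the ACM*, 44(4), 1997.

[15] J. Kirschner, T. Lattimore, and A. Krause. Information directed sampling for linear partial monitoring. In *COLT*, 2020.

[16] V. Kolmogorov, A. Krokhin, and M. Rolínek. The complexity of general-valued CSPs. *SIAM Journal on Computing*, 46(3), 2017.

[17] M. Kozik and J. Ochremiak. Algebraic properties of valued constraint satisfaction problem. In *ICALP*, 2015.

[18] T. Lattimore and C. Szepesvári. Cleaning up the neighborhood: A full classification for adversarial partial monitoring. In *ALT*, 2019.

[19] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

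[20] T. Lattimore and C. Szepesvári. Exploration by optimisation in partial monitoring. In *COLT*, 2020.

[21] T. Lin, B. Abrahao, R. Kleinberg, J. Lui, and W. Chen. Combinatorial partial monitoring game with linear feedback and its applications. In *ICML*, 2014.

[22] L. Lovász and A. Schrijver. Cones of matrices and set-functions and 0–1 optimization. *SIAM Journal on Optimization*, 1(2), 1991.

[23] G. Neu and G. Bartók. Importance weighting without importance weights: An efficient algorithm for combinatorial semi-bandits. *Journal of Machine Learning Research*, 17, 2016.

[24] A. Piccolboni and C. Schindelhauer. Discrete prediction games with arbitrary feedback and loss. In *COLT*, 2001.

[25] A. W. Tucker. Dual systems of homogeneous linear relations. In *Linear Inequalities and Related Systems*. Princeton University Press, 1956.

[26] D. Zhuk. A proof of the CSP dichotomy conjecture. *Journal of the ACM*, 67(5), 2020.

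## A Proof of Theorem 2

To obtain $\nu_k$, minimize the sum of the entries of $\ell_\nu$ subject to $\ell_\nu\le\ell_{\pi_k}$. Every policy in the support of a minimizer is admissible, since otherwise replacing it would lower the sum. By Lemma 1, the hypothesis of Lemma 2 then holds in every round.

Let $w$ be a distribution, let $x\ge0$, and let $w'(k)\propto w(k)/(1+\eta x(k))$. The inequalities $\log(1+y)\le y$ and, for $y\ge0$, $1/(1+y)\le1-y+y^2$ give

$$\log\frac{w(k)}{w'(k)}=\log(1+\eta x(k))+\log\sum_l\frac{w(l)}{1+\eta x(l)}\le\eta\big(x(k)-\langle w,x\rangle\big)+\eta^2\langle w,x^2\rangle.\tag{9}$$

Write $\mathbb E_t$ for expectation given the past. Lemma 2 and Jensen's inequality show that

$$\mathbb E_t\big[\langle w_t,x_t\rangle-x_t(k)\big]=\ell_{P_t}(s_t,j_t)-\ell_{\nu_k}(s_t,j_t),\qquad\mathbb E_t\langle w_t,x_t^2\rangle\le\frac{4V^2A}{\gamma}.$$

Sum (9) over $t$. The left side telescopes to at least $-\log K$. Since $\ell_{\nu_k}\le\ell_{\pi_k}$ and Compare costs at most $\ell_{P_t}+\gamma'$,

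$$\mathbb E[\mathcal R_T]\le\frac{\log K}{\eta}+\frac{4\eta V^2AT}{\gamma}+\gamma'T.$$

The best $\eta$ gives $4V\sqrt{AT\log K/\gamma}+\gamma'T$. Under free observability take $\gamma=1$. Otherwise take $\gamma=(V^2A\log K/T)^{1/3}$, which gives $5\gamma T$. If this $\gamma$ exceeds one, the bound holds for any learner. If $K=1$, the learner simply follows the comparator.

Finally, let $f$ witness triviality. Combining all the policies of $\Pi$ one after another with $f$ produces a policy whose loss vector is at most that of each of them. ∎

## B Proofs for the Efficient Algorithm

Here and in Appendix C we use Tucker's theorem [25]: for every real matrix $\mathbf B$ there are vectors $\lambda\ge0$ and $p\ge0$ such that

$$\mathbf B\lambda\le0,\qquad\mathbf B^\top p\ge0,\qquad\lambda+\mathbf B^\top p>0\ \text{ in every coordinate}.\tag{10}$$

If $\mathbf B$ is rational, the vectors can be taken to be integral.

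### B.1 Proof of Lemma 3

Let $\mathcal I_1$ be the instance with sites $D$ in which every tuple $a\in Q\in\Gamma$ is constrained to take its value in $Q$, and every pair $(G,a)$ is a context. Its policies are the maps $h:D\to D$ that preserve all relations.

Apply (10) to the matrix with columns $\ell_h-\ell_{\mathrm{id}}$, obtaining $\lambda$ and integer weights $p$. Let $U$ be the set of optimal policies of $\mathcal I_1$ for the weights $p$. Then $\mathrm{id}\in U\subseteq\operatorname{supp}\lambda$, and after normalization $\ell_\lambda\le\ell_{\mathrm{id}}$.

Let $\pi$ be optimal in any weighted instance. For $h\sim\lambda$, the policy $h\circ\pi$ is feasible and has expected loss at most that of $\pi$. Hence *every $h\in U$ maps optimal policies to optimal policies*. Applied to $\mathcal I_1$, this shows that $U$ is closed under composition. Choose $e\in U$ whose image has the fewest elements, and call the image $D_0$. The first claim follows by applying $e$ to an optimal policy.

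For $h\in U$, the map $eh$ permutes $D_0$, because $ehe\in U$ has an image contained in $D_0$ and no smaller. If $k$ is the order of this permutation, then $g=(eh)^{k-1}e$ lies in $U$ and $gh$ is the identity on $D_0$.

Now let $s=(G,x_1,\dots,x_r)$ and $a\in D_0^r$. Attach a copy of $\mathcal I_1$ to the given instance by identifying each site $x_i$ with the site $a_i$. The policies of the new instance are the pairs $(\pi,h)$ with $\pi(s)=h(a)$. Give the copy the weights $Cp$, where $C=O(1+\|z\|_1)$ is large enough that choosing $h\notin U$ costs more than $\|z\|_1$. Solve this instance.

If some $\pi_0\in\Pi$ has $\pi_0(s)=a$, then $(\pi_0,\mathrm{id})$ is feasible. The optimum $(\pi,h)$ therefore has $h\in U$ and $\langle z,\ell_\pi\rangle\le\langle z,\ell_{\pi_0}\rangle$ for every such $\pi_0$. So we may report failure if there is no solution or if $h\notin U$.

Otherwise take $g$ as above. The pair $(g\pi,gh)$ is also optimal and $gh\in U$, so $\langle z,\ell_{g\pi}\rangle=\langle z,\ell_\pi\rangle$. Also $g\pi(s)=gh(a)=a$. Return $g\pi$. ∎

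### B.2 Proof of Lemma 4

Let $d$ be the number of pairs $(s,j)$. Consider $z\in\triangle_d$ whose entries are multiples of $1/\lceil d/\epsilon\rceil$. For each $a\in B_u$, Lemma 3 gives a policy $\pi_{z,a}$ minimizing $\langle z,\ell_\pi\rangle$ subject to $\pi(u)=a$. Let $P_z$ choose $\pi_{z,a}$ with probability $q_u(a)$, and put $g_z=\ell_{P_z}-\ell_q\in[-1,1]^d$.

If $\langle z,g_z\rangle>\epsilon$, return

$$c_s(a)=\sum_jz(s,j)L_s(a,j)-\mathbb 1\{s=u\}\,\langle z,\ell_{\pi_{z,a}}\rangle.$$

We have $\|c_u\|_\infty\le1$ and $\sum_{s\ne u}\|c_s\|_\infty\le1$. Next, $\sum_s\langle q_s,c_s\rangle=-\langle z,g_z\rangle$. Finally, every $\pi\in\Pi_B$ satisfies

$$\sum_sc_s(\pi(s))=\langle z,\ell_\pi\rangle-\langle z,\ell_{\pi_{z,\pi(u)}}\rangle\ge0.$$

This proves (7).

To generate the vectors $z$, run multiplicative weights on the $d$ coordinates. At step $i$, round its current distribution $\tilde z_i$ to a vector $z_i$ as above with $\|z_i-\tilde z_i\|_1\le\epsilon$. Then multiply the weights by $1+\epsilon g_{z_i}/2$. After $I=\lceil4\epsilon^{-2}\log(2d)\rceil$ steps, the standard guarantee [2] gives

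$$\max_{s,j}\frac1I\sum_ig_{z_i}(s,j)\le\frac1I\sum_i\langle\tilde z_i,g_{z_i}\rangle+\frac\epsilon2+\frac{2\log d}{\epsilon I}.$$

If no step returned functions $c$, then $\langle\tilde z_i,g_{z_i}\rangle\le2\epsilon$ for all $i$, and the right side is at most $3\epsilon$. Return the average of the $P_{z_i}$. All numbers involved have polynomial length. ∎

### B.3 Proof of Theorem 3

**(a)** If the template is trivial, a dominant policy exists, so any minimizer for the all-ones weights is dominant. In the other cases we use Algorithm 2.

*The comparator.* Weight each pair $(s,j)$ by its number of occurrences plus a small positive constant. If the constant is small enough, every optimal policy is a best policy in hindsight. It is also admissible, because the weights are positive. By Lemma 3 we can choose such a policy $\pi^*$ with values in $D_0$, and then $\pi^*\in\Pi_B$ by Lemma 1. Define

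$$\Phi(q)=\sum_s\log\frac1{q_s(\pi^*(s))}.$$

Initially $\Phi\le m\log A$, and after any rounding $0\le\Phi\le m\log\Lambda$. A rounding increases $\Phi$ by at most $2m\delta=\epsilon^2/16$.

*Running time.* Put $\theta=\epsilon/4$. By (7) and the inequality $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, the update in step 1 changes $\Phi$ by

$$\sum_s\Big[\log\big(1+\theta\langle q_s,c_s\rangle\big)-\log\big(1+\theta c_s(\pi^*(s))\big)\Big]\le-\theta\epsilon+2\theta^2=-\frac{\epsilon^2}8.$$

Including the rounding, each repetition lowers $\Phi$ by at least $\epsilon^2/16$. There are therefore at most $16m\epsilon^{-2}\log\Lambda$ repetitions per round, and the algorithm is efficient.

*Regret.* Let $q^t$ be the state after step 1 of round $t$. The expected loss in that round is at most $\ell_{q^t}(s_t,j_t)+3\epsilon+\gamma'$. Given $E$, both sampled policies have marginal $q^t_{s_t}$ at $s_t$, so Lemma 2 applies. By (9), the conditional expected change of $\Phi$ in step 4 is at most

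$$\eta\big(\ell_{\pi^*}(s_t,j_t)-\ell_{q^t}(s_t,j_t)\big)+\frac{4\eta^2V^2Am}{\gamma}+\frac{\epsilon^2}{16}.$$

Summing over the rounds, with $\epsilon=1/T$, gives

$$\mathbb E[\mathcal R_T]\le\frac{m\log A+1}{\eta}+\frac{4\eta V^2AmT}{\gamma}+3+\gamma'T.$$

For a rational $\eta$ of order $\sqrt{\gamma/T}$, this is $O(m\sqrt{T/\gamma})+\gamma'T$. Under free observability take $\gamma=1$. Otherwise take a rational $\gamma\le1$ of order $(m^2/T)^{1/3}$. When $m^2>T$, the claimed bound already exceeds $T$.

**(b)** Suppose such a learner exists. Given weights $z\ne0$, feed it independent pairs $(s_t,j_t)$ drawn from $z/\|z\|_1$. Each $\sigma_t$ is independent of the pair in its own round. Hence the expected excess $z$-loss of a uniformly chosen $\sigma_t$ is at most $\|z\|_1\,\mathrm{poly}(\mathrm{size})\,T^{-\kappa}$.

The losses are fixed rationals, so every suboptimal policy has excess at least a positive constant. For a polynomial $T$, the chosen policy is therefore optimal with probability at least $2/3$. Unsatisfiable inputs are handled by imposing the time limit and checking the output against the constraints. This solves an NP-hard problem in randomized polynomial time. ∎

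## C Proof of Lower Bound

### C.1 Comparing two actions for free

*Proof of Lemma 5.* The Pareto optimal cells cover the simplex. By the minimax theorem, there are therefore distributions $\mu_1,\mu_2$ on Pareto optimal actions with $\ell_{\mu_i}\le\ell_{a_i}$.

Fix Pareto optimal actions $c,c'$. We first recall the chain argument of [6]. Let $O$ be a convex, relatively open subset of $\triangle_M$ that meets $C_c$ and $C_{c'}$, and let $E(O)$ be the set of actions whose cells meet $O$. A generic segment in $O$ from the interior of $C_c$ to the interior of $C_{c'}$ avoids every intersection of cells of dimension at most $M-3$. It thus passes through a chain of Pareto optimal cells in which consecutive cells are neighbors.

Pareto optimal actions with the same cell have the same loss vector, so $\ell_c-\ell_{c'}$ is the sum of the loss differences along this chain. Taking $O=\triangle_M$ and averaging over $c\sim\mu_1$, $c'\sim\mu_2$ proves the first claim.

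Now assume local observability. A cell containing the intersection of two consecutive cells contains a point of the segment, and so meets $O$. Hence

$$\ell_c-\ell_{c'}\in W_{E(O)}.\tag{11}$$

Put $\bar\ell=(\ell_c+\ell_{c'})/2$ and apply (10) to the matrix with columns $\ell_k-\bar\ell$, one for each action $k$. Call the resulting vectors $\lambda_{c,c'}$ and $p$, and let

$$E=\{k:\langle\ell_k-\bar\ell,p\rangle=0\}.$$

By (10), $E\subseteq\operatorname{supp}\lambda_{c,c'}$. The inner products for $c$ and $c'$ are nonnegative and sum to zero, so $c,c'\in E$. We may therefore normalize $\lambda_{c,c'}$ to a distribution, which has loss at most $\bar\ell$.

If $p=0$, then $E$ contains every action, and we take $O=\triangle_M$. If $p\ne0$, normalize it to lie in $\triangle_M$. Then $E$ is exactly the set of actions optimal at $p$. Since cells are closed, a small enough relative ball $O$ around $p$ has $E(O)=E$. In both cases (11) gives $\ell_c-\ell_{c'}\in W_{\operatorname{supp}\lambda_{c,c'}}$.

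The mixture $\lambda=\sum_{c,c'}\mu_1(c)\mu_2(c')\lambda_{c,c'}$ now satisfies (8). ∎

### C.2 From the test instance to the template

A dominant policy $f$ of the test instance has $\ell_f\le\ell_{\mathrm{pr}_1}$ and $\ell_f\le\ell_{\mathrm{pr}_2}$, so it witnesses triviality.

Suppose the test instance is locally observable, and apply Lemma 5 to $\mathrm{pr}_1$ and $\mathrm{pr}_2$. The first half of (8), read at each context, is (2). Thus $\operatorname{supp}\lambda\subseteq\mathrm{Pol}^+$.

Let $(a,b)$ be a competitive pair of $G$, and let $s=(G,[a,b])$. The inequality $\ell_{\mu_1}\le\ell_{\mathrm{pr}_1}$ is (3). Since $b$ does not improve $a$, it follows that $\ell_{\mu_1}(s,\cdot)=\ell_a$. Exchanging the arguments of an operation preserves $\mathrm{Pol}$ and turns $\ell_{\mu_2}\le\ell_{\mathrm{pr}_2}$ into (3). Since $a$ does not improve $b$, we likewise get $\ell_{\mu_2}(s,\cdot)=\ell_b$.

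Restricting a vector of $W_f$ to the context $s$ gives a vector of $W_{f(a,b)}$. So the second half of (8), restricted to $s$, gives (4). Under global observability, the same argument with the first claim of Lemma 5 gives (4) with $\mathrm{Pol}$ in place of $\mathrm{Pol}^+$. This proves the first assertion of Theorem 4.

### C.3 Finalizing the bound

Suppose the test instance has minimax regret $\Omega(T^\alpha)$, so that it has no dominant policy. Its minimax regret is then positive at every horizon. Indeed, against a uniformly random outcome repeated in all rounds, the first round has positive expected regret and no round has negative regret. Its minimax regret is therefore at least $c_0T^\alpha$ for all $T\ge1$, for some $c_0>0$.

Take $n=\lfloor\log K/(N^2\log N)\rfloor$ disjoint copies of the test instance. Then $1\le n\le T$, and the policy class is the product $\mathrm{Pol}^n$, of size at most $K$. Split the rounds into $n$ blocks of lengths $T_i\ge T/(2n)$, and use only the contexts of copy $i$ during block $i$.

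By the minimax theorem, there is a random sequence of length $T_i$ on which every learner for the test instance has expected regret at least $c_0T_i^\alpha$. Draw these sequences independently. Within block $i$, the earlier blocks act only as internal randomness of the learner. Because the class is a product, the regret is the sum of the regrets of the blocks. Hence

$$\mathbb E[\mathcal R_T]\ge c_0\,n\Big(\frac T{2n}\Big)^\alpha=\Omega\big(T^\alpha(\log K)^{1-\alpha}\big).$$

This completes the proof of Theorem 4. ∎

*Proof of Theorem 1.* By Theorem 4, if the test instance has a dominant policy, is locally observable, or is globally observable, then the template is trivial, freely observable, or feasibly observable, respectively. The three converses follow by applying Theorem 2 to the test instance and invoking the classical theorem. The four cases of Theorem 1 are thus exactly the four types of the test instance. Theorem 2 gives the upper bounds and Theorem 4 gives the lower bounds. In the trivial case, the value $0$ is attained by the test instance. ∎

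## D Proofs of the Corollaries

*Proof of Corollary 1.* Every operation is a polymorphism. The one-site instance is $G$, so the template is at least as hard as $G$. If $G$ has a dominant action, the corresponding constant operation witnesses triviality.

If $G$ is globally observable, apply Lemma 5 to every pair $(a,b)$, obtaining $\mu_1^{ab}$ and $\mu_2^{ab}$. The random operation with independent values $f(a,b)\sim\mu_1^{ab}$ satisfies (3), as does the one with $f(b,a)\sim\mu_2^{ab}$. For a competitive pair, these mixed actions thus have losses exactly $\ell_a$ and $\ell_b$. Feasible observability follows.

If $G$ is locally observable, the lemma also gives $\lambda^{ab}$. Independent values $f(a,b)\sim\lambda^{ab}$ define a fractional polymorphism, and (8) gives (4). ∎

*Proof of Corollary 2.* The projections and the constant operations are polymorphisms. Their tables form a relation of arity $N^2$ in $\Gamma$. Any polymorphism $f=f(\mathrm{pr}_1,\mathrm{pr}_2)$ lies in this relation, so there are no others.

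Since $G$ has no dominant action, the template is not trivial, and no mixed action has loss at most $\ell_a$ for every $a$. If a fractional polymorphism gave weight to constants, then (2) with $a=b$ would produce such a mixed action. So $\mathrm{Pol}^+=\{\mathrm{pr}_1,\mathrm{pr}_2\}$.

Similarly, suppose $\mu$ in (3) is not concentrated on $\mathrm{pr}_1$. Conditioning on $f\ne\mathrm{pr}_1$ and fixing $b'$ again produces such a mixed action. So all pairs are competitive, and Definition 1 becomes the stated conditions. ∎

*Proof of Corollary 3.* Polymorphisms satisfy $f(0,0)=0$ and $f(1,1)=1$, so $\mathrm{Pol}\subseteq\{\mathrm{pr}_1,\mathrm{pr}_2,\wedge,\vee\}$. The template would be trivial in each of three cases:

- $\wedge\in\mathrm{Pol}$ and all losses are nondecreasing in the action;
- $\vee\in\mathrm{Pol}$ and all losses are nonincreasing in the action;
- no loss depends on the action.

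Apply (3) to comparable tuples. Weight on $\mathrm{pr}_2$ or $\vee$ forces nonincreasing losses, and weight on $\mathrm{pr}_2$ or $\wedge$ forces nondecreasing losses. Thus $\mu$ is concentrated on $\mathrm{pr}_1$, and all pairs are competitive.

Suppose a fractional polymorphism gives weight to $\{\wedge,\vee\}$. Average (2) over $(a,b)$ and $(b,a)$, and cancel the projections. For some $\beta\in[0,1]$, this leaves

$$\beta\ell_{a\wedge b}+(1-\beta)\ell_{a\vee b}\le\tfrac12(\ell_a+\ell_b).$$

For $a\le b$ it reads $(\beta-\frac12)(\ell_a-\ell_b)\le0$, so $\beta\ne\frac12$ leads to one of the trivial cases. Hence $\beta=\frac12$, both operations are polymorphisms, and all losses are submodular.

Conversely, under these conditions the uniform distribution on the four operations satisfies (2). So $\mathrm{Pol}^+$ consists of all four operations in this case and of the projections otherwise. Substituting in (4) gives the claim. ∎

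*The monotone example.* The action $0$ reveals everything, so only the pair $\{-,+\}$ can violate (4). Both of these actions are admissible in the one-site instance, so the pair is competitive by Lemma 1 and the template is not trivial.

For the order $-<0<+$, identify the actions with $-1,0,1$. The operations $\lfloor(a+b)/2\rfloor$ and $\lceil(a+b)/2\rceil$ are monotone, their uniform mixture satisfies (2), and both send opposite signs to $0$. The template is freely observable.

For the order $0<-<+$, inequality (2) at $a=b=-$ forces $f(-,-)=-$ for every $f\in\mathrm{Pol}^+$. Monotonicity then gives $f(-,+)\ne0$, so (4) fails. The constant operation $0$ is monotone, so the template is feasibly observable. Its test instance, the $3\times3$ grid, therefore has minimax regret $\Theta(T^{2/3})$. ∎
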